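\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\T}{^{\intercal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}_N}
\newcommand{\hSig}{\hat{\boldsymbol{\Sigma}}_N}
\newcommand{\hM}{\hat{\mathbf{M}}_N}
\newcommand{\hP}{\hat{\mathcal{P}}_N}
\newcommand{\hV}{\hat{V}_N}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
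\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{The Distance from the True Distribution to the Sample-Moment Ambiguity Set in Chance-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chance constraints are often enforced over all distributions whose mean and covariance equal those of the data.
This ambiguity set almost never contains the true distribution, and the decision is chosen with the same data, so it is unclear what has been guaranteed.
We ask how far the true distribution can be from the set.
For $N$ samples in dimension $n$, the expected total variation distance is $O(\sqrt{n/N})$ for every distribution, although the set is defined by about $n^2/2$ estimated moments.
When $n/N\to\gamma\in(0,1)$, the worst-case distance tends to exactly $2\sqrt{\gamma}-\gamma$.
The underlying inequality holds for all events at once.
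It shows that a decision certified by the sample moments at level $(\sqrt{\alpha}-\rho_N)^2$, where $\rho_N^2=(n+1+\sqrt{n+1})/N<\alpha$, is violated by a new sample with probability at most $\alpha$.
No support or moment assumption is needed, the constraint may be joint or nonconvex, and the decision may depend on the data in any way.
We also give a high-confidence version and prove that the level is asymptotically the largest possible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A chance constraint limits the probability that a decision violates a random constraint.
When only the mean and covariance of the random vector are known, it is natural to impose the limit on every distribution with those moments.
The result is a second-order cone constraint for one linear inequality \cite{ghaoui2003,calafiore2006}, and semidefinite programming methods are available for several inequalities \cite{vandenberghe2007,zymler2013}.

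In applications, the moments are computed from samples.
This keeps the size of the optimization problem independent of the amount of data, but it removes the reason for trusting the solution, because the true distribution is no longer among those considered.
Comden, Zamzam, and Bernstein \cite{comden2021} proposed to repair this with a closed-form adjustment that uses no confidence parameter and disappears as the number of samples grows.
Their adjustment is obtained by bounding the errors in the moments, which requires information about the support.

We study a different quantity: the distance, measured in probability, from the true distribution to the family of distributions having the sample moments.
The moment errors can be arbitrarily large while this distance is small.
It turns out to obey a universal bound, which yields an adjustment of the kind sought in \cite{comden2021} for every chance constraint and every distribution.

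\subsection{Guarantees Based on Sample Moments}

Confidence regions for the mean and covariance were developed in \cite{calafiore2006,delage2010} for bounded distributions and in \cite{so2011} under growth conditions on the moments.
Some such assumption is unavoidable on this route \cite{bahadur1956}.
The method of \cite{comden2021} absorbs the failure probability of the confidence region into the violation level.
Its guarantee is therefore a probability over both the samples and the new realization.
The proof treats a decision that is fixed before sampling, and Remark \ref{rem:fixed} shows that this restriction matters.

Exchangeability gives bounds without distributional assumptions.
Saw, Yang, and Mo \cite{saw1984} obtained a scalar Chebyshev inequality with estimated moments, and a one-sided scalar inequality is used for control in \cite{priore2023}.
Scalar inequalities again concern a fixed direction.
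The multivariate inequality of Stellato, Van Parys, and Goulart \cite{stellato2017} gives a prediction ellipsoid and so covers data-dependent decisions.
However, it requires a margin of about $\sqrt{n/\alpha}$ standard deviations even with unlimited data, where known moments would require $\sqrt{(1-\alpha)/\alpha}$.
The scenario approach \cite{calafiore2005} is also distribution-free, but it keeps one constraint per sample and applies to the optimizer of a convex program.

One can also use uniform convergence, because the empirical distribution has the sample moments.
For one linear inequality certified at level $\beta$, the bounds of \cite{li2001} give an excess violation probability of order
\begin{align}
    \sqrt{\frac{\beta n\ln(e/\beta)}{N}}+\frac{n\ln(N/n)}{N}. \label{eq:vc}
\end{align}
Kontorovich and Larsen \cite{kontorovich2026} recently showed that both logarithms are necessary for the empirical frequencies of halfspaces.
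For joint constraints, this route gives a bound that grows with the number of inequalities.
Our excess is $2\sqrt{\beta}\rho_N+\rho_N^2$ with $\rho_N^2\approx n/N$, whatever the form of the constraint.

\subsection{Relation to the Lower Edge of a Sample Covariance Matrix}

A moment-based certificate is too optimistic when the data understate the spread in some direction.
For isotropic vectors with i.i.d.\ entries and finite fourth moments, the smallest sample standard deviation is asymptotically $1-\sqrt{n/N}$ \cite{marchenko1967,bai1993}.
Finite-sample lower bounds are known in terms of moment, truncation, or small-ball parameters of the distribution \cite{srivastava2013,yaskov2014,koltchinskii2015,oliveira2016}.
We avoid such parameters by comparing the sample moments with those of a slightly down-weighted copy of the true distribution.

The weights come from a log-determinant barrier.
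The idea of following a barrier under rank-one updates is taken from \cite{batson2012,srivastava2013}, and the equation defining our weights resembles that of an M-estimator of scatter \cite{maronna1976}.
Combining a trace identity with exchangeability is the device of \cite{saw1984,stellato2017}.

\subsection{Contributions}

The results of this paper are the following.
\begin{enumerate}
    \item We prove that the square root of the true probability of any event exceeds the square root of its sample-moment bound by at most one random quantity $\Delta_N$, common to all events, with $\E[\Delta_N^2]\le(n+1+\sqrt{n+1})/N$. We also give a sub-Gaussian tail bound for $\Delta_N$.
    \item We derive a closed-form violation level that makes every sample-moment chance constraint valid for every data-dependent decision. It tends to the nominal level when $n/N\to0$.
    \item We determine the exact worst-case violation probability and the exact worst-case total variation distance in the limit $n/N\to\gamma\in(0,1)$. Joint linear constraints with a dimension-independent number of inequalities come arbitrarily close to the worst case.
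    \item For a single linear inequality, we show that the correction is asymptotically optimal within a factor of $8$, and that the minimum sample size of about $n/\alpha$ is sharp for large $n$ and small $\alpha$.
\end{enumerate}

\section{Chance Constraints with Sample Moments}
\label{sec:setup}

Let $\ba,\ba_1,\dots,\ba_N$ be independent draws from an arbitrary probability distribution $P^*$ on $\R^n$.
Define $\hmu:=\frac1N\sum_i\ba_i$ and $\hSig:=\frac1N\sum_i(\ba_i-\hmu)(\ba_i-\hmu)\T$.
Let $\hP$ be the family of all distributions on $\R^n$ with mean $\hmu$ and covariance $\hSig$.
The \emph{sample-moment bound} of a Borel set $A\subseteq\R^n$ is
\begin{align}
    \hV(A):=\sup_{Q\in\hP}Q(A). \nonumber
\end{align}
We write $\TV(P,Q):=\sup_A(P(A)-Q(A))$ for the total variation distance.

A decision matters to us only through the set of realizations that violate it.
Accordingly, a \emph{rule} assigns to the samples a set $A_N\subseteq\R^n$ such that $\{(\ba_1,\dots,\ba_N,\ba):\ba\in A_N\}$ is Borel.
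For example, $A_N=\{\ba:\max_j g_j(\bx_N,\ba)>0\}$ if an algorithm returns $\bx_N$ for the constraints $g_j(\bx,\ba)\le0$, and $A_N=\emptyset$ if it returns no decision.
The rule is \emph{certified at level $\beta$} if $\hV(A_N)\le\beta$ for all values of the samples.
We seek the largest $\beta$ for which certification implies
\begin{align}
    \Pr(\ba\in A_N)=\E[P^*(A_N)]\le\alpha. \label{eq:goal}
\end{align}
For one linear inequality, certification has a well-known form.

\begin{lemma}
    \label{lem:socp}
    \cite{ghaoui2003}(Theorem 1), \cite{calafiore2006}(Theorem 3.1)
    For $\beta\in(0,1)$, we have $\hV(\{\ba:\ba\T\bx>0\})\le\beta$ if and only if
    \begin{align}
        \hmu\T\bx+\sqrt{\frac{1-\beta}{\beta}}\sqrt{\bx\T\hSig\bx}\le0. \label{eq:socp}
    \end{align}
\end{lemma}

\begin{remark}
    \label{rem:fixed}
    The surrogate constraint of \cite{comden2021} is
    \begin{align}
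        \hmu\T\bx+\phi_Nr(\bx)+\kappa_N\sqrt{\frac{1-\alpha}{\alpha}}\sqrt{\bx\T\hSig\bx+2\phi_Nr(\bx)^2}\le0, \label{eq:czb}
    \end{align}
    where $r(\bx)$ is half the range of $\ba\T\bx$ over the support, and $\phi_N\to0$ and $\kappa_N\to1$ do not depend on $n$.
    It does not imply \eqref{eq:goal} for an optimized decision.
    Let $P^*$ be uniform on the coordinate vectors $\be_1,\dots,\be_n$, and maximize $\mathbf{1}\T\bx$ over $[-1,1]^n$ subject to \eqref{eq:czb}.
    The vector equal to $-1$ on the observed coordinates and to $1$ elsewhere has $\hmu\T\bx=-1$, $\bx\T\hSig\bx=0$, and $r(\bx)\le1$.
    It is feasible once $N$ exceeds a threshold independent of $n$.
    Every optimizer then has at least $n-2N$ positive entries and is violated with probability at least $1-2N/n$.
\end{remark}

\section{Distribution-Free Guarantees}
\label{sec:guarantees}

From now on, let
\begin{align}
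    d:=n+1,\qquad \rho_N:=\sqrt{\frac{d+\sqrt d}{N}}. \nonumber
\end{align}

\subsection{General Guarantees}

Our main result compares $P^*$ with the family $\hP$ on all events simultaneously.

\begin{theorem}
    \label{thm:main}
    For every distribution $P^*$ on $\R^n$ and every $N\ge1$, there is a Borel function $\Delta_N\in[0,1]$ of the samples with the following properties.
    \begin{enumerate}
        \item[(a)] For all values of the samples,
        \begin{subequations}
        \begin{align}
            \sqrt{P^*(A)}&\le\sqrt{\hV(A)}+\Delta_N\quad\text{for every Borel set }A, \label{eq:main}\\
            \inf_{Q\in\hP}\TV(P^*,Q)&\le2\Delta_N-\Delta_N^2. \label{eq:tv}
        \end{align}
        \end{subequations}
        \item[(b)] $\E[\Delta_N^2]\le\rho_N^2$.
        \item[(c)] For every $\tau\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
        \begin{align}
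            \Delta_N\le\frac{\sqrt d+\sqrt{\ln(2/\delta)/\tau}}{\sqrt{(1-\tau/2)N}}. \label{eq:tail}
        \end{align}
    \end{enumerate}
\end{theorem}

We now define $\Delta_N$ and state the two lemmas on which the proof rests.
Append a constant coordinate by setting $\bz:=(\ba,1)\in\R^d$ and $\bz_i:=(\ba_i,1)$, and let $\hM:=\frac1N\sum_i\bz_i\bz_i\T$.
A distribution belongs to $\hP$ exactly when the expectation of $\bz\bz\T$ under it equals $\hM$.
We write $\av{g}:=\int g(\ba)\,dP^*(\ba)$ for the average over a new realization, with the samples held fixed.
For a symmetric $d\times d$ matrix $\bM\succeq0$, set
\begin{align}
    F(\bM):=\sup_{\bX\succeq0}\left\{\av{\frac{\bz\T\bX\bz}{1+\bz\T\bX\bz}}-\tr(\bM\bX)\right\},
    \qquad \Delta_N:=\sqrt{F(\hM)}. \label{eq:F}
\end{align}
The function $F$ takes values in $[0,1]$.
It is convex, lower semicontinuous, and nonincreasing in the semidefinite order.
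Interchanging two suprema shows that $F(\bM+\eta\bI)\uparrow F(\bM)$ as $\eta\downarrow0$.

The first lemma relates $F(\bM)$ to the amount by which $P^*$ must be down-weighted before its moments fit under $\bM$.

\begin{lemma}
    \label{lem:weak}
    If a Borel function $u:\R^n\to[0,1]$ satisfies $\av{(1-u)^2\bz\bz\T}\preceq\bM$, then $F(\bM)\le\av{u^2}$.
\end{lemma}
\begin{proof}
    For $q\ge0$, the minimum of $t^2+(1-t)^2q$ over $t$ is $q/(1+q)$.
    Take $q=\bz\T\bX\bz$ and $t=u(\ba)$, and average.
\end{proof}

The second lemma constructs weights that are nearly optimal and whose leave-one-out values can be controlled.

\begin{lemma}
    \label{lem:barrier}
    Fix $\lambda>0$. There are functions $u_{\bB}:\R^n\to[0,1]$, indexed by the $d\times d$ matrices $\bB\succ0$ and jointly continuous in $(\bB,\ba)$, such that
    \begin{subequations}
    \begin{align}
        \av{(1-u_{\bB})^2\bz\bz\T}&\preceq\bB/\lambda, \label{eq:dom}\\
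        \av{u_{\bB}^2}&\le F(\bB/\lambda)+d/\lambda. \label{eq:gap}
    \end{align}
    \end{subequations}
    Moreover, if $\bB=\eta\bI+\sum_{i=1}^k\bz_i\bz_i\T$ for some $\eta>0$, $k\ge0$, and any points $\ba_1,\dots,\ba_k$, then
    \begin{align}
        \sum_{i=1}^k u_{\bB-\bz_i\bz_i\T}(\ba_i)\le d+\lambda\av{u_{\bB}-u_{\bB}^2}. \label{eq:loo}
    \end{align}
\end{lemma}
The proof is in Appendix \ref{app:barrier}.

Each term on the left of \eqref{eq:loo} evaluates a weight function at a sample that was not used to construct it.
If $k$ is a Poisson variable with mean $\lambda$, the expectation of the left side is exactly $\lambda\E\av{u_{\bB}}$.
The terms linear in $u_{\bB}$ then cancel and leave $\E\av{u_{\bB}^2}\le d/\lambda$.
For a fixed sample size we use a random subsample instead, which accounts for the term $\sqrt d$ in $\rho_N$.
Appendix \ref{app:main} gives the full proof of Theorem \ref{thm:main}.

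\begin{remark}
    The linear dependence on $n$ is lost if correct support information is added to the ambiguity set.
    Let $P^*$ be uniform on the $\binom n2$ vectors $\be_i+\be_j$ with $i<j$.
    If the pair $\{i,j\}$ was not observed, then $a_ia_j$ has mean zero under every $Q\in\hP$.
    If $Q$ is also supported on $[0,1]^n$, it gives no mass to $\be_i+\be_j$.
    Hence every such $Q$ has $\TV(P^*,Q)\ge1-N/\binom n2$, and order $n^2$ samples are necessary.
\end{remark}

\subsection{Setting the Violation Level}

Although $\Delta_N$ depends on $P^*$, its bounds do not.
This gives a level that is determined by $n$, $N$, and $\alpha$ alone.

\begin{corollary}
    \label{cor:level}
    Every rule certified at level $\beta$ satisfies
    \begin{align}
        \Pr(\ba\in A_N)\le\big(\sqrt\beta+\rho_N\big)^2. \label{eq:risk}
    \end{align}
    In particular, if $\alpha\in(0,1)$ and $N>(d+\sqrt d)/\alpha$, then \eqref{eq:goal} holds for every rule certified at level
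    \begin{align}
        \beta_N:=\big(\sqrt\alpha-\rho_N\big)^2. \label{eq:level}
    \end{align}
\end{corollary}
\begin{proof}
    By \eqref{eq:main}, $P^*(A_N)\le\beta+2\sqrt\beta\Delta_N+\Delta_N^2$.
    Take expectations and use $\E[\Delta_N]\le\E[\Delta_N^2]^{1/2}\le\rho_N$.
\end{proof}

For one linear inequality, the method is simply \eqref{eq:socp} with $\beta=\beta_N$.
If $P^*$ has finite second moments, its coefficients converge almost surely, as $N\to\infty$, to those of the constraint with known moments at level $\alpha$.
For joint constraints, any upper bound on $\hV$ can be used, including a Bonferroni bound or the semidefinite programs of \cite{vandenberghe2007,zymler2013}.
The sampling correction is made only once, however many inequalities there are.

A guarantee for the data set at hand follows from \eqref{eq:main} and \eqref{eq:tail} with $\tau=1$.

\begin{corollary}
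    \label{cor:conf}
    Let $\alpha,\delta\in(0,1)$, and assume that $\rho_{N,\delta}:=\big(\sqrt{2d}+\sqrt{2\ln(2/\delta)}\big)/\sqrt N<\sqrt\alpha$.
    With probability at least $1-\delta$, every Borel set with $\hV(A)\le(\sqrt\alpha-\rho_{N,\delta})^2$ has $P^*(A)\le\alpha$.
\end{corollary}

Thus $O\big((n+\ln(2/\delta))/(\varepsilon^2\alpha)\big)$ samples make the entire feasible set at level $(1-\varepsilon)\alpha$ safe at level $\alpha$.
If $\ln(2/\delta)=o(n)$, letting $\tau\to0$ slowly in \eqref{eq:tail} gives the bound $(1+o(1))\sqrt{n/N}$.

\section{Optimality of the Guarantees}
\label{sec:optimal}

\subsection{Joint Linear Constraints}

Let $R_{n,N}(\beta)$ be the supremum of $\Pr(\ba\in A_N)$ over all distributions on $\R^n$ and all rules certified at level $\beta$.
The next theorem shows that \eqref{eq:tv} and \eqref{eq:risk} are asymptotically exact, including their constants.

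\begin{theorem}
    \label{thm:sharp}
    Let $\beta\in(0,1)$, and let $n,N\to\infty$ with $n/N\to\gamma\in(0,1)$. Then
    \begin{align}
        R_{n,N}(\beta)\longrightarrow\min\Big\{1,\big(\sqrt\beta+\sqrt\gamma\big)^2\Big\}. \label{eq:limit}
    \end{align}
    For every $\varepsilon>0$, this limit is approached within $\varepsilon$ by rules whose sets are the violation sets of $m$ linear inequalities, where $m$ depends only on $(\beta,\gamma,\varepsilon)$.

    In addition, for any sequence of distributions and any $\varepsilon>0$, the distance $\inf_{Q\in\hP}\TV(P^*,Q)$ is at most $2\sqrt\gamma-\gamma+\varepsilon$ with probability tending to one.
    For the standard Gaussian distribution, it converges in probability to $2\sqrt\gamma-\gamma$.
\end{theorem}

The extremal distribution for \eqref{eq:limit} is a mixture of a Gaussian and a point mass.
The rule places its constraints along the directions of least sampled spread.
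The proof is in Appendix \ref{app:sharp}.

It follows that $(\sqrt\alpha-\sqrt\gamma)^2$, the limit of \eqref{eq:level}, is the largest asymptotically valid level when $\gamma<\alpha$.
When $\gamma\ge\alpha$, no fixed positive level is valid.

\subsection{A Single Linear Constraint}

Let $R^{(1)}_{n,N}(\beta)$ be the same supremum restricted to the sets $\{\ba:\ba\T\bx_N>0\}$.
Both terms of the excess $2\sqrt\beta\rho_N+\rho_N^2$ in \eqref{eq:risk} are still needed.

\begin{proposition}
    \label{prop:single}
    Let $\beta\in(0,1)$.
    \begin{enumerate}
        \item[(a)] For all $n\ge2$ and $N\ge1$,
        \begin{align}
            R^{(1)}_{n,N}(\beta)\ge\frac{n-1}{N+1}\left(1-e^{-(N+1)/(n-1)}\right). \nonumber
        \end{align}
        \item[(b)] If $n,N\to\infty$ with $n/N\to\gamma$, where $0<\gamma\le\alpha<1/2$, and if $\beta\ge\alpha-\frac14\sqrt{\alpha\gamma}$, then $\liminf R^{(1)}_{n,N}(\beta)>\alpha$.
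    \end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:single}.

The bound in part (a) does not depend on $\beta$.
For large $n$ and small $\alpha$, no multiplier in \eqref{eq:socp} is therefore valid with fewer than $(1-o(1))n/\alpha$ samples, which matches Corollary \ref{cor:level}.
Part (b) shows that the level must be lowered by more than $\frac14\sqrt{\alpha\gamma}$, while \eqref{eq:level} asymptotically lowers it by less than $2\sqrt{\alpha\gamma}$.
We do not determine the exact constant for a single inequality.

\section{Numerical Evaluation: Size of the Safety Margin}
\label{sec:numerical}

Table \ref{tab:margin} evaluates the multiplier $\kappa$ in the constraint $\hmu\T\bx+\kappa(\bx\T\hSig\bx)^{1/2}\le0$ for two methods that guarantee \eqref{eq:goal} for data-dependent decisions.
Corollary \ref{cor:level} gives $\kappa^2=(1-\beta_N)/\beta_N$.
The simplified bound stated after Theorem 2.1 of \cite{stellato2017}, which assumes a nonsingular sample covariance, gives $\kappa^2=n(N+1)/(\alpha N-n)$ in our normalization.
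Both methods begin to apply at about $n/\alpha$ samples.
Our multiplier is governed mainly by $n/N$ and approaches the known-moment value, whereas that of the ellipsoid stays above $\sqrt{n/\alpha}$.

\begin{table}[h]
    \centering
    \caption{Multiplier $\kappa$ for $\alpha=0.1$. Known moments would give $\kappa=3$.\label{tab:margin}}
    \begin{tabular}{|l||c|c|c||c|c|c|}
        \hline
        Dimension $n$ & \multicolumn{3}{c||}{$10$} & \multicolumn{3}{c|}{$100$}\\
        \hline
        Samples $N$ & $10^3$ & $10^4$ & $10^5$ & $10^4$ & $10^5$ & $10^6$\\
        \hline\hline
        Prediction ellipsoid \cite{stellato2017} & 10.5 & 10.1 & 10.0 & 33.3 & 31.8 & 31.6\\
        \hline
        Corollary \ref{cor:level} & 4.99 & 3.45 & 3.13 & 4.64 & 3.39 & 3.11\\
        \hline
    \end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We showed that the sample-moment ambiguity set is close to the true distribution as soon as the number of samples is large compared with the dimension, even if the true moments do not exist.
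As a consequence, replacing $\alpha$ by $(\sqrt\alpha-\rho_N)^2$ accounts for both the estimation of the moments and the reuse of the data in choosing the decision.
This level is asymptotically exact for joint linear constraints.
Two questions remain: the exact limit for a single linear inequality, and whether the term $\sqrt d$ can be removed from $\rho_N$.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The function $\Delta_N$ in \eqref{eq:F} is Borel because $F$ is lower semicontinuous.

\subsection*{Part (a)}

Fix the samples. For $j=1,2,\dots$, let $\mathcal U_j$ be the set of $[0,1]$-valued functions $u\in L^2(P^*)$ with
\begin{align}
    \av{(1-u)^2\bz\bz\T}\preceq\hM+\bI/j,\qquad \av{u^2}\le\Delta_N^2+d/j. \nonumber
\end{align}
This set is nonempty by Lemma \ref{lem:barrier} with $\lambda=j$ and $\bB=j\hM+\bI$, together with the monotonicity of $F$.
It is bounded and convex.
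It is closed by Fatou's lemma, applied to each quadratic form along an almost surely convergent subsequence.
The sets $\mathcal U_j$ are thus weakly compact and nested, so they have a common element $u$. It satisfies
\begin{align}
    \av{(1-u)^2\bz\bz\T}\preceq\hM,\qquad\av{u^2}\le\Delta_N^2. \nonumber
\end{align}

For $t\in(0,1)$, the matrix $\mathbf{C}:=\hM-t\av{(1-u)^2\bz\bz\T}$ is positive semidefinite, and its last diagonal entry satisfies $C_{dd}\ge1-t>0$.
By the Schur complement, $\mathbf{C}/C_{dd}$ is the expectation of $\bz\bz\T$ under some possibly degenerate Gaussian distribution $\Gamma$ on $\R^n$.
Define the measure
\begin{align}
    Q_t(A):=t\av{(1-u)^2\mathbf 1_A}+C_{dd}\,\Gamma(A). \nonumber
\end{align}
It has total mass one and moment matrix $\hM$, so $Q_t\in\hP$.
Letting $t\uparrow1$ gives $\av{(1-u)^2\mathbf 1_A}\le\hV(A)$ for every Borel set $A$.
The triangle inequality in $L^2(P^*)$ now yields \eqref{eq:main}:
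\begin{align}
    \sqrt{P^*(A)}\le\av{(1-u)^2\mathbf 1_A}^{1/2}+\av{u^2\mathbf 1_A}^{1/2}\le\sqrt{\hV(A)}+\Delta_N. \nonumber
\end{align}
It also yields $\av{(1-u)^2}\ge(1-\Delta_N)^2$. Therefore
\begin{align}
    P^*(A)-Q_t(A)\le\av{1-t(1-u)^2}\le1-t(1-\Delta_N)^2 \nonumber
\end{align}
for every $A$, and $t\uparrow1$ gives \eqref{eq:tv}.

\subsection*{Part (b)}

Fix $p\in(0,1)$ and $\eta>0$, and apply Lemma \ref{lem:barrier} with $\lambda:=Np$.
Let $J$ contain each index in $\{1,\dots,N\}$ with probability $p$, independently across indices and independently of the samples.
Write $u_J$ for the function associated with $\bB=\eta\bI+\sum_{i\in J}\bz_i\bz_i\T$.

For each $i$, the function $u_{J\setminus\{i\}}$, the sample $\ba_i$, and the event $\{i\in J\}$ are mutually independent. Hence
\begin{align}
    \E\sum_{i\in J}u_{J\setminus\{i\}}(\ba_i)
    =p\sum_{i=1}^N\E\av{u_{J\setminus\{i\}}}
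    =\frac{p}{1-p}\,\E\sum_{i\notin J}\av{u_J}
    =\lambda\,\E\big[(1-y)\av{u_J}\big], \nonumber
\end{align}
where
\begin{align}
    y:=\frac{|J|-Np}{N(1-p)},\qquad\E[y]=0,\qquad\E[y^2]=\frac{p}{N(1-p)}. \nonumber
\end{align}
Taking expectations in \eqref{eq:loo} gives $\E\av{u_J^2-yu_J}\le d/\lambda$. After completing the square,
\begin{align}
    \E\av{(u_J-y/2)^2}\le\frac{d}{Np}+\frac{p}{4N(1-p)}. \label{eq:square}
\end{align}

Let $\E_J$ denote the expectation over $J$ alone, and set $\bar u:=\E_J[u_J]=\E_J[u_J-y/2]$.
Jensen's inequality and \eqref{eq:dom} give
\begin{align}
    \av{(1-\bar u)^2\bz\bz\T}\preceq\E_J\av{(1-u_J)^2\bz\bz\T}\preceq\hM+\frac\eta\lambda\bI. \nonumber
\end{align}
By Lemma \ref{lem:weak} and a second use of Jensen's inequality,
\begin{align}
    F\Big(\hM+\frac\eta\lambda\bI\Big)\le\av{\bar u^2}\le\E_J\av{(u_J-y/2)^2}. \nonumber
\end{align}
Take expectations and let $\eta\downarrow0$.
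By monotone convergence, $\E[\Delta_N^2]$ is at most the right side of \eqref{eq:square}.
For $p=2\sqrt d/(1+2\sqrt d)$, this equals $(d+\sqrt d)/N$.

\subsection*{Part (c)}

We derive a differential inequality for an exponential moment under a Poisson sample size.
Extend the samples to an infinite i.i.d.\ sequence, and let $\bS_k:=\sum_{i\le k}\bz_i\bz_i\T$.
Let $K$ be an independent Poisson variable with mean $\lambda$ and probabilities $p_k(\lambda)$.
Exchangeability and $kp_k=\lambda p_{k-1}$ give the Mecke identity
\begin{align}
    \E\sum_{i\le K}h(\bS_K-\bz_i\bz_i\T,\ba_i)=\lambda\,\E\av{h(\bS_K,\cdot)} \label{eq:mecke}
\end{align}
for every Borel function $h\ge0$.

Fix $\lambda_0\in(0,N)$ and put $c:=\tau-\tau^2/2$.
For $\lambda\in[\lambda_0,N]$, define
\begin{align}
    t:=c(\lambda-\lambda_0),\quad G(\bS):=F(\bS/\lambda),\quad f(\bS):=e^{tG(\bS)},\quad
    \theta(\bS,\ba):=\frac{f(\bS+\bz\bz\T)}{f(\bS)}\in(0,1], \nonumber
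\end{align}
and let $\Psi(\lambda):=\E[f(\bS_K)]$, so that $\Psi(\lambda_0)=1$.
Below, an omitted matrix argument is $\bS_K$.

First, we differentiate $\Psi$.
The function $s\mapsto F(s\bS_k)$ is convex and nonincreasing on $[0,\infty)$ with values in $[0,1]$.
Its one-sided derivatives at $s>0$ are therefore at most $1/s$ in absolute value.
It follows that $\lambda\mapsto F(\bS_k/\lambda)$ has a right derivative $D_k$ and is $1/\lambda_0$-Lipschitz on $[\lambda_0,\infty)$, for all $k$ and all samples.
Thus $\Psi$ is Lipschitz on $[\lambda_0,N]$, and dominated convergence allows termwise differentiation of its Poisson series.
Using $p_k'=p_{k-1}-p_k$ with $p_{-1}:=0$, its right derivative is
\begin{align}
    \Psi'(\lambda)=\E\big[f\av{\theta-1}\big]+c\,\E[fG]+t\,\E[fD_K]. \label{eq:deriv}
\end{align}

Next, we bound the last term. For small $\varepsilon>0$, we have the convex combination
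\begin{align}
    (1-\varepsilon)\bS_k=(1-k\varepsilon)\bS_k+\varepsilon\sum_{i\le k}(\bS_k-\bz_i\bz_i\T). \nonumber
\end{align}
Applying the convexity of $G$ and letting $\varepsilon\downarrow0$ gives
\begin{align}
    \lambda D_k\le\sum_{i\le k}\big(G(\bS_k-\bz_i\bz_i\T)-G(\bS_k)\big). \nonumber
\end{align}
Multiply by $tf(\bS_k)$ and use \eqref{eq:mecke} with
\begin{align}
    h(\bS,\ba)=tf(\bS+\bz\bz\T)\big(G(\bS)-G(\bS+\bz\bz\T)\big)=-f(\bS)\,\theta(\bS,\ba)\ln\theta(\bS,\ba). \nonumber
\end{align}
The result is $t\,\E[fD_K]\le\E[f\av{-\theta\ln\theta}]$.
Since $\theta\ln\theta-\theta+1\ge(1-\theta)^2/2$ on $(0,1]$, Equation \eqref{eq:deriv} implies
\begin{align}
    \Psi'(\lambda)\le\E\Big[f\Big(cG-\tfrac12\av{(1-\theta)^2}\Big)\Big]. \label{eq:deriv2}
\end{align}

Now let $u:=u_{\eta\bI+\bS_K}$ be given by Lemma \ref{lem:barrier} with the current $\lambda$.
Multiply \eqref{eq:loo} by $f(\bS_K)$ and use \eqref{eq:mecke} with $h(\bS,\ba)=f(\bS+\bz\bz\T)u_{\eta\bI+\bS}(\ba)$. This gives
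\begin{align}
    \E\big[f\av{u^2-(1-\theta)u}\big]\le\frac d\lambda\Psi(\lambda). \label{eq:tilted}
\end{align}
By the definition of $c$,
\begin{align}
    \tau\big(u^2-(1-\theta)u\big)-\Big(cu^2-\tfrac12(1-\theta)^2\Big)=\tfrac12\big(\tau u-(1-\theta)\big)^2\ge0. \nonumber
\end{align}
Also, $G(\eta\bI+\bS_K)\le\av{u^2}$ by \eqref{eq:dom} and Lemma \ref{lem:weak}.
Combining these two facts with \eqref{eq:tilted} gives
\begin{align}
    \E\Big[f\Big(cG(\eta\bI+\bS_K)-\tfrac12\av{(1-\theta)^2}\Big)\Big]\le\frac{\tau d}{\lambda}\Psi(\lambda). \nonumber
\end{align}
Neither $f$ nor $\theta$ depends on $\eta$.
Letting $\eta\downarrow0$ and using \eqref{eq:deriv2}, we obtain $\Psi'(\lambda)\le\tau d\,\Psi(\lambda)/\lambda$.
Hence $\Psi(N)\le(N/\lambda_0)^{\tau d}$.

Finally, take $\lambda=N$ and $\lambda_0=(1-s)N$ with $s\in(0,1)$.
The event $\{K\le N\}$ is independent of the samples, and it has probability at least $1/2$ because the mean $N$ is an integer \cite{teicher1955}.
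On this event, $F(\bS_K/N)\ge\Delta_N^2$. Therefore
\begin{align}
    \E\big[e^{csN\Delta_N^2}\big]\le2(1-s)^{-\tau d}\le2\exp\Big(\frac{s\tau d}{1-s}\Big). \nonumber
\end{align}
With $L:=\ln(2/\delta)$, Markov's inequality shows that $cN\Delta_N^2\le\tau d/(1-s)+L/s$ with probability at least $1-\delta$.
For $s=\sqrt L/(\sqrt L+\sqrt{\tau d})$, the right side is $(\sqrt{\tau d}+\sqrt L)^2$, which proves \eqref{eq:tail}.
\hfill$\qed$

\section{Proof of Lemma \ref{lem:barrier}}
\label{app:barrier}

For $\bB\succ0$, consider the problem
\begin{align}
    \max_{\bX\succ0}\quad\ln\det\bX+\lambda\av{\frac{\bz\T\bX\bz}{1+\bz\T\bX\bz}}-\tr(\bB\bX). \nonumber
\end{align}
The objective is continuous and strictly concave.
Its middle term is bounded, so it tends to $-\infty$ when an eigenvalue of $\bX$ tends to $0$ or $\infty$.
There is thus a unique maximizer $\bX(\bB)$.

Let $w(q):=(1+q)^{-2}$ be the derivative of $q/(1+q)$.
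Because $w(\bz\T\bX\bz)\|\bz\|_2^2\le\|\bX^{-1}\|_2$, we can differentiate under the average without any moment assumption.
The maximizer is characterized by
\begin{align}
    \bX^{-1}+\lambda\av{w(\bz\T\bX\bz)\,\bz\bz\T}=\bB. \label{eq:stationary}
\end{align}
The left side is a continuous bijection of the open cone of positive definite matrices onto itself, so $\bX(\bB)$ is continuous by invariance of domain.
With $\bX=\bX(\bB)$, define
\begin{align}
    u_{\bB}(\ba):=\frac{\bz\T\bX\bz}{1+\bz\T\bX\bz}. \nonumber
\end{align}
Then $w(\bz\T\bX\bz)=(1-u_{\bB})^2$, and \eqref{eq:stationary} gives \eqref{eq:dom}.
Multiplying \eqref{eq:stationary} by $\bX$ and taking the trace gives
\begin{align}
    \tr(\bB\bX)=d+\lambda\av{u_{\bB}-u_{\bB}^2}. \label{eq:trace}
\end{align}
Hence $\av{u_{\bB}^2}=d/\lambda+\av{u_{\bB}}-\tr(\bB\bX)/\lambda\le d/\lambda+F(\bB/\lambda)$, which is \eqref{eq:gap}.

To prove \eqref{eq:loo}, fix $i$ and let $\bY:=\bX(\bB-\bz_i\bz_i\T)$.
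Set $q_X:=\bz_i\T\bX\bz_i$ and $q_Y:=\bz_i\T\bY\bz_i$, which are both positive. We claim that
\begin{align}
    u_{\bB-\bz_i\bz_i\T}(\ba_i)=\frac{q_Y}{1+q_Y}\le q_X. \label{eq:stable}
\end{align}
This is immediate if $q_Y\le q_X$, so assume $q_Y>q_X$.
Subtract Equation \eqref{eq:stationary} for $\bY$ from that for $\bX$, multiply by $\bY-\bX$, and take the trace:
\begin{align}
    \tr\big((\bX^{-1}-\bY^{-1})(\bY-\bX)\big)
    +\lambda\av{\big(w(\bz\T\bX\bz)-w(\bz\T\bY\bz)\big)\,\bz\T(\bY-\bX)\bz}=q_Y-q_X. \nonumber
\end{align}
The second term is nonnegative because $w$ is decreasing.
The first term equals $\sum_j(\sigma_j+\sigma_j^{-1}-2)$, where the $\sigma_j$ are the eigenvalues of $\bX^{-1/2}\bY\bX^{-1/2}$.
Every summand is nonnegative, and the largest eigenvalue is at least $q_Y/q_X>1$.
Since $\sigma+\sigma^{-1}$ increases on $[1,\infty)$, we obtain
\begin{align}
    \frac{(q_Y-q_X)^2}{q_Xq_Y}\le q_Y-q_X. \nonumber
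\end{align}
Thus $q_Y-q_X\le q_Xq_Y$, which is \eqref{eq:stable}.
Summing over $i$ bounds the left side of \eqref{eq:loo} by $\sum_i\bz_i\T\bX\bz_i\le\tr(\bB\bX)$, and \eqref{eq:trace} completes the proof.
\hfill$\qed$

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

The upper bound in \eqref{eq:limit} follows from \eqref{eq:risk}, because $\rho_N\to\sqrt\gamma$.
The upper bound on the distance follows from \eqref{eq:tv} and \eqref{eq:tail} with $\delta=1/N$ and $\tau=N^{-1/2}$.

For the lower bounds, we use the Marchenko--Pastur theorem \cite{marchenko1967} in the following form.
Let $\mathbf g_1,\dots,\mathbf g_K$ be independent standard Gaussian vectors in $\R^n$, with $n,K\to\infty$ and $n/K\to y\in(0,1)$.
Then the empirical eigenvalue distribution of $\frac1K\sum_i\mathbf g_i\mathbf g_i\T$ converges weakly, in probability, to a law with positive density on $((1-\sqrt y)^2,(1+\sqrt y)^2)$.

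Choose $v\in(\gamma,1]$ with $\sqrt v<\sqrt\beta+\sqrt\gamma$.
Then choose $b$ and $s$ such that
\begin{align}
    (\sqrt v-\sqrt\gamma)^2<b<\beta,\qquad b/\beta<s<1. \nonumber
\end{align}
Let $\ba$ be standard Gaussian with probability $v$ and zero otherwise.
The number $K$ of nonzero samples satisfies $K/N\to v$ in probability.
Apply the theorem conditionally on $K$, with $y=\gamma/v$.
For every fixed $k$, with probability tending to one, the matrix $\frac1N\sum_i\ba_i\ba_i\T$ then has at least $k$ eigenvalues below $b$.
On this event, let the columns of $\mathbf U\in\R^{n\times k}$ be corresponding orthonormal eigenvectors, chosen measurably.
Otherwise, let $\mathbf U:=\mathbf 0$.

Fix a polytope $\mathcal C_k\subset\R^k$ that contains the centered ball of radius $\sqrt{kb/\beta}$ and lies in the centered ball of radius $\sqrt{ks}$.
Its number of facets $m$ does not depend on $n$ or $N$.
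The set
\begin{align}
    A_N:=\{\ba:\mathbf U\T\ba\notin\mathcal C_k\} \nonumber
\end{align}
is the violation set of $m$ linear inequalities.
Under every $Q\in\hP$, the mean of $\|\mathbf U\T\ba\|_2^2$ equals $\frac1N\sum_i\|\mathbf U\T\ba_i\|_2^2\le kb$.
Markov's inequality gives $\hV(A_N)\le\beta$, so the rule is certified.
Whenever $\mathbf U\ne\mathbf 0$,
\begin{align}
    P^*(A_N)\ge v\Pr(\chi_k^2>ks). \label{eq:chi}
\end{align}
The right side tends to $v$ as $k\to\infty$, because $s<1$.
Since $v$ can be arbitrarily close to the right side of \eqref{eq:limit}, this proves \eqref{eq:limit} and the claim about $m$.

For the standard Gaussian distribution, use the construction with $v=1$ and any $\beta\in((1-\sqrt\gamma)^2,1)$.
By \eqref{eq:chi}, with probability tending to one,
\begin{align}
    \inf_{Q\in\hP}\TV(P^*,Q)\ge P^*(A_N)-\hV(A_N)\ge\Pr(\chi_k^2>ks)-\beta. \nonumber
\end{align}
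Taking $\beta$ close to $(1-\sqrt\gamma)^2$ and then $k$ large brings this bound arbitrarily close to $2\sqrt\gamma-\gamma$.
\hfill$\qed$

\section{Proof of Proposition \ref{prop:single}}
\label{app:single}

Both constructions are certified through Markov's inequality in the form
\begin{align}
    \hV(\{\ba:\ba\T\bx>0\})\le\frac1N\sum_{i=1}^N(\ba_i\T\bx+1)^2. \label{eq:markov}
\end{align}
In both, the last coordinate of $\ba$ is $1$ and that of $\bx$ is $-1$.

For part (a), let $\ba=\be_n+H^U\be_J$, where $H>1$ is a constant, $U$ is uniform on $[0,1]$, and $J$ is independent of $U$ and uniform on $\{1,\dots,n-1\}$.
Let $\bar U_j$ be the largest value of $U$ among the samples with $J=j$, or zero if there are none.
Set $x_j:=\sqrt\beta\,H^{-\bar U_j}$ for $j<n$.
Every sample has $0\le\ba_i\T\bx+1\le\sqrt\beta$, so the rule is certified by \eqref{eq:markov}.

A new realization violates the decision exactly when $\sqrt\beta\,H^{U-\bar U_J}>1$.
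As $H\to\infty$, the probability of this event tends to $\Pr(U>\bar U_J)$.
The number $K$ of samples sharing the index $J$ is binomial with parameters $N$ and $1/(n-1)$. By symmetry,
\begin{align}
    \Pr(U>\bar U_J)=\E\Big[\frac1{K+1}\Big]=\frac{n-1}{N+1}\left(1-\Big(1-\frac1{n-1}\Big)^{N+1}\right), \nonumber
\end{align}
and part (a) follows.

For part (b), since $1/\sqrt{13}>1/4$, we can choose $v\in(\alpha,1/2)$ and $t>1$ with
\begin{align}
    t^2\big(v-\sqrt{v\gamma/13}\big)<\beta. \label{eq:choice}
\end{align}
Let $k:=\lfloor(n-1)/2\rfloor$.
Let $\ba$ equal $\be_n+\be_j$ with probability $v/k$ for each $j\le2k$, and $\be_n$ otherwise.
From each pair $\{2l-1,2l\}$, select the index observed less often, taking the first in a tie.
Set $x_j:=t$ for the $k$ selected indices and $x_j:=0$ for the other $j<n$.
The true violation probability is exactly $v$.
The right side of \eqref{eq:markov} is $t^2\hat v$, where $\hat v$ is the fraction of samples with a selected index.

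Changing one sample changes $\hat v$ by at most $1/N$, so $\hat v-\E[\hat v]\to0$ in probability by the bounded differences inequality.
The two counts in a pair converge in distribution, with bounded second moments, to independent Poisson variables $K_1,K_2$ of mean $\ell:=2v/\gamma$.
Their difference $Z$ has $\E[Z^2]=2\ell$ and $\E[Z^4]=2\ell+12\ell^2$.
H\"older's inequality gives
\begin{align}
    \E|Z|\ge\frac{\E[Z^2]^{3/2}}{\E[Z^4]^{1/2}}=\frac{2\ell}{\sqrt{1+6\ell}}. \nonumber
\end{align}
Using $\gamma\le v$, we conclude that
\begin{align}
    \lim\E[\hat v]=\frac\gamma2\,\E[\min\{K_1,K_2\}]=\frac\gamma2\Big(\ell-\frac12\E|Z|\Big)
    \le v-\frac{v}{\sqrt{1+12v/\gamma}}\le v-\sqrt{\frac{v\gamma}{13}}. \nonumber
\end{align}
By \eqref{eq:choice}, $t^2\hat v\le\beta$ with probability tending to one.
The rule that returns $\bx$ on this event and $\mathbf 0$ otherwise is certified at level $\beta$, and its violation probability tends to $v>\alpha$.
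\hfill$\qed$

\end{document}
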